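\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\fs}{f^\star}
\newcommand{\as}{a^\star}
\newcommand{\delu}{d_{\mathrm{elu}}}
\newcommand{\otil}{\tilde{\mathcal O}}

\title{Short Proofs of the Variance-Dependent Regret Bounds\\ for Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit realizable contextual bandits with $A$ actions, a class $\cF$ of eluder dimension $\delu$, and reward variances that are announced before each round and sum to $\Lambda$. The main result of \citet{jia2024} is that the minimax regret is of order $\sqrt{A\Lambda}+\delu$ when $A\le\delu\le\sqrt{AT}$, up to logarithmic factors. We give short, self-contained proofs of both directions, for all values of the parameters:
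\begin{itemize}
\item Lower bound: one family of instances and one application of the Cauchy--Schwarz inequality give both terms. No divergence between the laws of whole interactions is needed.
\item Upper bound: one supermartingale for ordinary exponential weights gives both the regression guarantee and the confidence sets. With probability $1-\delta$, the regret is $\mathcal O(\sqrt{A\Lambda L}+\delu L\log T+L)$, where $L=\log(2|\cF|/\delta)$. Unequal variances need no separate argument, and the leading term has no $\log T$ factor.
\end{itemize}
\end{abstract}

\section{Introduction}

We study contextual bandits in which the mean reward belongs to a known finite class $\cF$. A learner repeatedly sees a context, picks one of $A$ actions, and gets a noisy reward for that action alone. Over $T$ rounds, inverse gap weighting has regret $\otil(\sqrt{AT\log|\cF|})$, whatever the structure of $\cF$ \citep{foster2020}.

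When the noise is small, one would like to replace $T$ by the total variance $\Lambda$. \citet{jia2024} found that this costs an additive eluder dimension. They proved the lower bound $\Omega(\sqrt{\min\{A,\delu\}\Lambda}+\min\{\delu,\sqrt{AT}\})$. For variances announced before each round, they also proved the upper bound $\otil(\sqrt{A\Lambda\log|\cF|}+\delu\log|\cF|)$.

Their upper bound takes considerable work. The algorithm runs two estimators: weighted least squares for the confidence sets, and Prod with a surrogate loss for the predictions. The analysis has nine lemmas, including a weighted elliptical potential lemma for general classes. It treats a fixed variance, so logarithmically many copies are then run in parallel. Their lower bound uses two constructions, each with its own information-theoretic argument.

In this paper we prove both results from first principles. For the upper bound, the point is that the squared loss only has to be mixable \emph{on average over the noise}. If the surviving functions disagree by at most $w_t$, this holds at a learning rate of order $1/\max\{\sigma_t^2,w_t\}$. Exponential weights at this rate therefore controls the prediction error in every round, whether the disagreement is small or large. Its own predictions then define the confidence sets, and the second estimator disappears.

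For the lower bound, the point is that whether an action is tried $n$ times depends on only the first $n-1$ of its rewards. These rewards cannot reliably reveal the sign of a bias of size $1/\sqrt n$. Large $n$ gives the variance term. The case $n=1$ is noiseless and gives the eluder term.

Appendix~\ref{app:related} lists the sources of the ideas we use.

\section{Preliminaries}\label{sec:prelim}

Let $\cX$ be a set of contexts, $\cA$ a set of at most $A$ actions, and $\cF\subset[0,1]^{\cX\times\cA}$ a finite class. In round $t\in[T]$, the adversary announces a context $x_t$ and a number $\sigma_t\in[0,1]$, both of which may depend on earlier rounds. The learner draws an action $a_t$ and observes
\[
r_t=\fs(z_t)+\epsilon_t\in[0,1],\qquad z_t=(x_t,a_t).
\]
Write $\E_t$ for expectation given the earlier rounds, $x_t$ and $\sigma_t$. The noise satisfies $\E_t[\epsilon_t\mid a_t]=0$ and $\E_t[\epsilon_t^2\mid a_t]\le\sigma_t^2$. This is the weak adversary with variance revealing of \citet{jia2024}. We set
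\[
\Lambda_t=\sum_{s\le t}\sigma_s^2,\qquad \Lambda=\Lambda_T,\qquad
\rho_t=\max_{a\in\cA}\fs(x_t,a)-\fs(z_t),\qquad R_T=\sum_{t\le T}\rho_t .
\]

\begin{assumption}[Realizability]
The unknown function $\fs$ is a member of $\cF$.
\end{assumption}

\begin{definition}[Eluder dimension; \citealp{russo2013}]
A sequence $(z_i,f_i,f_i')_{i\le m}$ in $(\cX\times\cA)\times\cF\times\cF$ is an \emph{eluder sequence at scale $h$} if, for every $i$,
\[
|f_i(z_i)-f_i'(z_i)|>h\qquad\text{and}\qquad\sum_{j<i}(f_i(z_j)-f_i'(z_j))^2\le h^2 .
\]
For $\alpha\ge0$, $\delu(\alpha)$ is the greatest length of an eluder sequence at any scale $h\ge\alpha$.
\end{definition}

The function $\delu(\cdot)$ is nonincreasing. As in \citet{jia2024}, $\delu$ alone means $\delu(1/T^2)$.

\section{Results Overview}

\subsection{The Two Bounds (Section~\ref{sec:main})}

Theorem~\ref{thm:lower} is the main lower bound of \citet[Theorem~4.1]{jia2024}. Theorem~\ref{thm:upper} gives the regret guarantees of their Theorem~4.2 (equal variances) and Corollary~4.1 (unequal variances), through a simpler algorithm. Table~\ref{tab:compare} compares the arguments. Our proofs, in Appendices~\ref{app:tools}--\ref{app:upper}, use no outside result beyond the inequalities of Markov, Jensen and Cauchy--Schwarz. We do not treat their additional results on strong adversaries and model classes.

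\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs.}\label{tab:compare}
\medskip
\begin{tabular}{|p{2.7cm}|p{6.5cm}|p{4.7cm}|}
\hline
 & \citet{jia2024} & This paper\\ \hline
Lower bound & Two constructions; KL chain rule and Bretagnolle--Huber; Hellinger change of measure and subadditivity & One construction and Cauchy--Schwarz (Lemma~\ref{lem:hard})\\ \hline
Regression and confidence sets & Prod with a surrogate loss; weighted least squares; two forms of Freedman's inequality & One supermartingale (Lemma~\ref{lem:potential})\\ \hline
Large disagreement & Unweighted and weighted elliptical potential lemmas; dyadic splitting of both weights and uncertainties & Pigeonhole and one dyadic splitting (Lemmas~\ref{lem:count} and~\ref{lem:wide})\\ \hline
Small disagreement & Inverse gap weighting & The same (Lemma~\ref{lem:igw})\\ \hline
Unequal variances & $\mathcal O(\log(AT))$ parallel copies & No additional step\\ \hline
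\end{tabular}
\end{table}

\subsection{Comparison with Concurrent and Later Work}

We know of no other proof of these two theorems. For known variances, \citet{pacchiano2024} and \citet{ye2025} obtain bounds of the form $\otil(\sqrt{d\Lambda\log|\cF|}+d\log|\cF|)$, where $d$ is an eluder dimension. The leading term has $d$ in place of $A$, so these bounds do not imply Theorem~\ref{thm:upper}. \citet{li2025} bound the expected regret of a Thompson sampling method by a decoupling coefficient, which they control by an eluder dimension. They assume $\sigma_t$-sub-Gaussian noise, which does not follow from a variance bound. The lower bounds of \citet{he2025} concern linear classes.

\section{Weak Adversary with Revealed Variances}\label{sec:main}

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d,A\ge2$ and $T\ge1$ be integers, and let $\sigma\in[0,1]$. There is a problem with at most $A$ actions, $\delu(0)\le d$, $|\cF|\le T+1$, and a known constant noise variance at most $\sigma^2$, such that every algorithm satisfies, for some $\fs\in\cF$,
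\[
\E[R_T]\ \ge\ \frac1{48e}\Big(\sqrt{\sigma^2\min\{A,d,T\}\,T}+\min\{d,\sqrt{AT},T\}\Big).
\]
\end{theorem}

When $\min\{A,d\}\le T$, the entry $T$ can be deleted from both minima. This gives the expression $\Omega(\sqrt{\sigma^2\min\{A,d\}T}+\min\{d,\sqrt{AT}\})$ of \citet{jia2024}. Otherwise the bound is $\Omega(T)$, which is also what their proof gives and is the largest possible with rewards in $[0,1]$.\footnote{If the range of the rewards is unrestricted, multiplying our noiseless instance by a large number gives the untruncated expression in this case too.}

\begin{proof}[Proof sketch]
There are $N$ contexts, each with one safe action and $K$ risky ones. Among the $NK$ risky context-action pairs, at most one is better than the safe action and the rest are worse, by a gap of order $b/\sqrt n$. A learner who tries every pair $n$ times pays about $bNK\sqrt n$ when no pair is good. A learner who abandons some pair earlier does so with constant probability even when that pair is good, and then pays as much if $T\gtrsim N^2Kn$. The two terms come from the choices $(N,b)=(1,\sigma)$ and $(n,b)=(1,1)$. Appendix~\ref{app:lower} has the complete proof.
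\end{proof}

\subsection{Upper Bound}\label{sec:upper}

Algorithm~\ref{alg:main} has four elements. The first and third are taken from the algorithm \textsf{VarCB} of \citet{jia2024}, with the plain width in place of their normalized uncertainty.

\paragraph{1. Measuring the width (Line~\ref{line:width})}
The learner keeps a set $\cF_t$ of surviving functions and considers only actions that are optimal for some survivor. The width $w_t$ is the largest disagreement between survivors on such an action.

\paragraph{2. Exponential weights (Lines~\ref{line:predict}--\ref{line:rate})}
The prediction $\hat f_t$ is an exponentially weighted average of the survivors. The squared loss of round $t$ enters the weights at a rate $\eta_t$ inversely proportional to $\max\{\sigma_t^2,w_t\}$.

\paragraph{3. Choosing the action (Lines~\ref{line:if}--\ref{line:draw})}
A round is \emph{wide} if $w_t\ge\sigma_t^2$ and \emph{narrow} otherwise. The learner plays an action of largest disagreement in a wide round, and uses inverse gap weighting in a narrow one.

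\paragraph{4. Eliminating functions (Line~\ref{line:elim})}
A function is discarded once it has strayed too far from the learner's past predictions. If no function survives, the learner plays arbitrarily, and the remaining rounds count as neither wide nor narrow.

\begin{algorithm}[ht]
\caption{Exponential weights with elimination}\label{alg:main}
\begin{algorithmic}[1]
\Require $\delta\in(0,1)$.
\State Set $L=\log(2|\cF|/\delta)$ and $\cF_1=\cF$.
\For{$t=1,2,\dots$}
\State Observe $x_t$ and $\sigma_t$.
\State Set $\displaystyle\cA_t=\bigcup_{f\in\cF_t}\operatorname*{arg\,max}_{a\in\cA}f(x_t,a)$ and $\displaystyle w_t=\max_{a\in\cA_t}\max_{f,f'\in\cF_t}|f(x_t,a)-f'(x_t,a)|$.\label{line:width}
\State Set $\hat f_t=\E_{f\sim q_t}[f]$, where $q_t(f)\propto\exp\big(-\sum_{s<t}\eta_s(f(z_s)-r_s)^2\big)$ on $\cF_t$.\label{line:predict}
\State Set $\eta_t=1/(10\max\{\sigma_t^2,w_t\})$, or $\eta_t=0$ if $\sigma_t=w_t=0$.\label{line:rate}
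\If{$w_t\ge\sigma_t^2$}\label{line:if}
\State Let $p_t$ be the point mass at an action of $\cA_t$ that attains $w_t$.
\Else
\State With $\gamma_t=\sigma_t^{-2}\sqrt{A\Lambda_t/L}$ and $\lambda_t>0$ chosen to make the total mass one, let
\[
p_t(a)=\frac1{\lambda_t+\gamma_t\big(\max_{a'\in\cA_t}\hat f_t(x_t,a')-\hat f_t(x_t,a)\big)},\qquad a\in\cA_t .
\]
\EndIf
\State Draw $a_t\sim p_t$ and observe $r_t$.\label{line:draw}
\State Set $\cF_{t+1}=\big\{f\in\cF_t:\ \sum_{s\le t}\eta_s(f(z_s)-\hat f_s(z_s))^2\le4L\big\}$.\label{line:elim}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $L=\log(2|\cF|/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
R_T\ \le\ 24\sqrt{A\Lambda L}+1300\,\delu(1/T)\,L\,\lceil\log_2T\rceil+L+2 .
\]
\end{theorem}

Since $\delu(1/T)\le\delu$, this gives the bound $\otil\big(\sqrt{A\Lambda\log(|\cF|/\delta)}+\delu\log(|\cF|/\delta)\big)$ of \citet{jia2024}.\footnote{The term $L+2$ is absorbed when $\delu\ge1$. The case $\delu=0$ is degenerate: all functions then agree to within $1/T^2$.} Equal variances are the case $\Lambda=\sigma^2T$. The algorithm does not need to know $T$, $\Lambda$ or $\delu$.

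\begin{proof}[Proof sketch]
A potential argument shows that $\sum_t\eta_t(\hat f_t(z_t)-\fs(z_t))^2\le4L$, and so $\fs$ always survives. In narrow rounds $\eta_t\asymp1/\sigma_t^2$. The estimate is then a regression bound scaled by the variance, which inverse gap weighting turns into regret $\mathcal O(\sqrt{A\Lambda L})$. In wide rounds $\eta_t\asymp1/w_t$. Over the past wide rounds with $w_t\asymp h$, any two survivors are thus at squared distance $\mathcal O(Lh)$. By pigeonhole there are $\mathcal O(\delu L/h)$ such rounds, and each costs $\mathcal O(h)$. Appendix~\ref{app:upper} has the complete proof.
\end{proof}

\paragraph{Comparison with \textsf{VarCB}}
\citet{jia2024} turn to Prod because the worst-case mixability argument for exponential weights only gives them a constant learning rate. Realizability lets us average over $r_t$ before taking logarithms. The second-order term then involves $\E_t[\epsilon_t^2\mid a_t]$ rather than the largest possible value of $\epsilon_t^2$; see \eqref{eq:onestep}. The width only has to keep the exponent small, and lowering $\eta_t$ does this in wide rounds as well. This is why one estimator is enough.

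\section{Open Questions}

\paragraph{Unannounced variances}
\citet{jia2024} ask whether their upper bound holds for a weak adversary who does not reveal $\sigma_t$. Our proof does not answer this, since $\eta_t$, $\gamma_t$ and the test in Line~\ref{line:if} all use $\sigma_t$.

\paragraph{The remaining logarithm}
The factor $\log T$ in Theorem~\ref{thm:upper} counts the dyadic scales of the width. We do not know whether it is necessary.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et al.(2012)]{abbasi2012} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Online-to-confidence-set conversions and application to sparse stochastic bandits. \emph{AISTATS}, 2012.
\bibitem[Abe and Long(1999)]{abe1999} N.~Abe and P.~Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Audibert(2009)]{audibert2009} J.-Y.~Audibert. Fast learning rates in statistical inference through aggregation. \emph{Annals of Statistics}, 2009.
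\bibitem[Auer et al.(2002)]{auer2002} P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\bibitem[Foster and Rakhlin(2020)]{foster2020} D.~Foster and A.~Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem[Foster and Rakhlin(2023)]{foster2023} D.~Foster and A.~Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.
\bibitem[He and Gu(2025)]{he2025} J.~He and Q.~Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020; \emph{ICLR}, 2026.
\bibitem[Jia et al.(2024)]{jia2024} Z.~Jia, J.~Qian, A.~Rakhlin and C.-Y.~Wei. How does variance shape the regret in contextual bandits? \emph{NeurIPS}, 2024. arXiv:2410.12713.
\bibitem[Juditsky et al.(2008)]{juditsky2008} A.~Juditsky, P.~Rigollet and A.~Tsybakov. Learning by mirror averaging. \emph{Annals of Statistics}, 2008.
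\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[Li and Gu(2025)]{li2025} X.~Li and Q.~Gu. Variance-aware feel-good Thompson sampling for contextual bandits. \emph{NeurIPS}, 2025. arXiv:2511.02123.
\bibitem[Pacchiano(2024)]{pacchiano2024} A.~Pacchiano. Second order bounds for contextual bandits with function approximation. arXiv:2409.16197.
\bibitem[Russo and Van Roy(2013)]{russo2013} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Slivkins(2019)]{slivkins2019} A.~Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[van Erven et al.(2015)]{vanerven2015} T.~van Erven, P.~Gr\"unwald, N.~Mehta, M.~Reid and R.~Williamson. Fast rates in statistical and online learning. \emph{JMLR}, 2015.
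\bibitem[Wei et al.(2020)]{wei2020} C.-Y.~Wei, H.~Luo and A.~Agarwal. Taking a hint: how to leverage loss predictors in contextual bandits? \emph{COLT}, 2020.
\bibitem[Ye et al.(2025)]{ye2025} C.~Ye, Y.~Jin, A.~Agarwal and T.~Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486.
\bibitem[Zhang(2022)]{zhang2022} T.~Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. \emph{SIAM Journal on Mathematics of Data Science}, 2022.
\bibitem[Zhou and Gu(2022)]{zhou2022} D.~Zhou and Q.~Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

The individual techniques below are known. Our contribution is the way they are combined, which makes most of the original argument unnecessary.

\paragraph{Hard instances}
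The class with a safe action and one hidden good pair is that of \citet[Lemmas~C.2 and~F.6]{jia2024}, who build on \citet{wei2020}. With one context it is a variant of the multi-armed construction of \citet{auer2002}. Drawing rewards in advance is the reward-stack model \citep{lattimore2020}, and \citet[Chapter~2]{slivkins2019} also reduces a bandit lower bound to independent samples. The Cauchy--Schwarz step is Le Cam's inequality \citep[Chapter~2]{tsybakov2009}.

\paragraph{Exponential weights}
Averaging the potential over the noise goes back to \citet{juditsky2008} and \citet{audibert2009}. It is developed under the names of stochastic mixability and the central condition by \citet{vanerven2015}. \citet{zhang2022} uses a similar potential for contextual bandits.

\paragraph{Confidence sets and widths}
Line~\ref{line:elim} is an online-to-confidence-set conversion \citep{abbasi2012}; \citet{jia2024} use a Hellinger version for model classes. Weights that depend on both variance and uncertainty appear in \citet{zhou2022} and in \textsf{VarCB}. \citet{pacchiano2024} uses the plain width to control the range of the regression errors, with a separate least-squares fit at each dyadic scale. Lemma~\ref{lem:count} is the counting argument of \citet{russo2013}.

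\paragraph{Action selection}
Inverse gap weighting and Lemma~\ref{lem:igw} come from \citet{abe1999} and \citet{foster2020,foster2023}. The inequality $\rho_t\le2w_t$ below is from \citet{jia2024}. The schedule $\gamma_t\propto\sqrt{\Lambda_t}/\sigma_t^2$ has the same form as the exploration parameter of \citet{li2025}.

\section{Technical Tools}\label{app:tools}

\begin{lemma}[Counting]\label{lem:count}
Let $h>0$ and let $k\ge1$ be an integer. Suppose that $(z_i,f_i,f_i')_{i\le m}$, with $f_i,f_i'\in\cF$, satisfies $|f_i(z_i)-f_i'(z_i)|>h$ and $\sum_{j<i}(f_i(z_j)-f_i'(z_j))^2\le kh^2$ for every $i$. Then $m\le k\,\delu(h)$.
\end{lemma}

\begin{proof}
Distribute the indices, in order, among $k$ initially empty lists. When $i$ arrives, some list $J$ has $\sum_{j\in J}(f_i(z_j)-f_i'(z_j))^2\le h^2$, by pigeonhole. Append $i$ to that list. Each list is then an eluder sequence at scale $h$.
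\end{proof}

\begin{lemma}[Inverse gap weighting]\label{lem:igw}
Let $f,\hat f$ be real functions on a finite set $B$, let $\gamma>0$, and put $g=\max_B\hat f-\hat f$. There is $\lambda>0$ for which $p=1/(\lambda+\gamma g)$ is a probability distribution on $B$. For every $\as\in B$,
\[
\E_{a\sim p}[f(\as)-f(a)]\le\frac{|B|}{\gamma}+\frac\gamma4\,\E_{a\sim p}\big[(\hat f(a)-f(a))^2\big].
\]
\end{lemma}

\begin{proof}
The total mass decreases continuously from $\infty$ to $0$ as $\lambda$ ranges over $(0,\infty)$, so $\lambda$ exists. Put $u=\hat f-f$ and $\xi(a)=1-\mathbf 1\{a=\as\}/p(\as)$. The left side equals $\E_p[g-g(\as)]+\E_p[u\xi]$, and
\[
\E_p[g-g(\as)]=\frac{|B|-1/p(\as)}{\gamma},\qquad
\E_p[u\xi]\le\frac\gamma4\E_p[u^2]+\frac{\E_p[\xi^2]}\gamma=\frac\gamma4\E_p[u^2]+\frac{1/p(\as)-1}{\gamma}.
\]
Adding the two proves the claim.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

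\begin{lemma}\label{lem:hard}
Let $b\in(0,1]$, and let $N,K,n$ be positive integers with $N^2K(2n-1)\le T$. There is a problem with $K+1$ actions, $|\cF|=NK+1$, $\delu(0)\le NK$, and noise variance always equal to $b^2(1-1/n)/4$, on which every algorithm has
\[
\max_{\fs\in\cF}\E[R_T]\ge\frac{bNK\sqrt n}{8e}.
\]
\end{lemma}

\begin{proof}
\emph{The instance.} Put $m=NK$, $\theta=1/\sqrt n$ and $\Delta=b\theta/2$. The contexts $1,\dots,N$ are presented cyclically, so each appears at least $m(2n-1)$ times. The actions are $0,1,\dots,K$. Call the $m$ pairs in $[N]\times[K]$ \emph{cells}. Let $f_0$ equal $b/2$ at action $0$ and $b/2-\Delta$ on every cell. For each cell $c$, let $f_c$ agree with $f_0$ except that $f_c(c)=b/2+\Delta$. These $m+1$ functions form $\cF$.

A cell pays $0$ or $b$, with the prescribed mean. Action $0$ pays $\frac b2(1\pm\sqrt{1-\theta^2})$ with a fair random sign. Every reward lies in $[0,1]$ and has variance $b^2(1-\theta^2)/4$.

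At any point, two functions differ by $0$ or $2\Delta$, so a nonempty eluder sequence has scale below $2\Delta$. Its $i$th pair of functions therefore differs at $z_i$ and agrees at all earlier points. Hence the $z_i$ are distinct cells, and $\delu(0)\le m$.

\emph{Testing one cell.} Write $\bP^0,\E^0$ and $\bP^c,\E^c$ for probability and expectation when $\fs=f_0$ and $\fs=f_c$. Let $G_c$ be the event that cell $c$ is played fewer than $n$ times. Draw in advance an independent stack of i.i.d.\ rewards for each context-action pair, and let the $j$th play of a pair receive the $j$th entry of its stack.

Let $Y\in\{0,b\}^{n-1}$ be the first $n-1$ entries for $c$. Let $\omega$ consist of the other stacks and the learner's random seed. The pair $(Y,\omega)$ determines $G_c$: run the learner until it selects $c$ for the $n$th time or the game ends. Moreover, $\omega$ is independent of $Y$ and has the same law under $\bP^0$ and $\bP^c$. Let $\phi(y)$ be the probability over $\omega$ that $(y,\omega)$ produces $G_c$, and let $P,Q$ be the laws of $Y$ under $\bP^0,\bP^c$. Then
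\[
1-\bP^0(G_c)+\bP^c(G_c)=\sum_y\big(P(y)(1-\phi(y))+Q(y)\phi(y)\big)\ge\sum_y\min\{P(y),Q(y)\}.
\]
For each of the $2^{n-1}$ values of $y$, we have $P(y)Q(y)=((1-\theta^2)/4)^{n-1}$. By Cauchy--Schwarz,
\[
\Big(1-\frac1n\Big)^{n-1}=\Big(\sum_y\sqrt{PQ}\Big)^2\le\sum_y\min\{P,Q\}\cdot\sum_y\max\{P,Q\}\le2\sum_y\min\{P,Q\}.
\]
The left side is at least $1/e$; for $n=1$ it is the empty product $1$. Thus
\begin{equation}\label{eq:test}
1-\bP^0(G_c)+\bP^c(G_c)\ge\frac1{2e}.
\end{equation}

\emph{The regret.} Under $f_0$, each play of a cell costs $\Delta$, so $\E^0[R_T]\ge\Delta n\sum_c(1-\bP^0(G_c))$. Under $f_c$, each round that shows the context of $c$ costs at least $\Delta$ unless $c$ is played. On $G_c$, at least $m(2n-1)-(n-1)\ge mn$ rounds incur this cost, so $\E^c[R_T]\ge\Delta mn\,\bP^c(G_c)$. By \eqref{eq:test},
\[
2\max_{\fs\in\cF}\E[R_T]\ \ge\ \E^0[R_T]+\frac1m\sum_c\E^c[R_T]\ \ge\ \frac{\Delta nm}{2e}=\frac{bm\sqrt n}{4e}.\qedhere
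\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=\min\{A-1,d,T\}$, so that $K\ge\frac12\min\{A,d,T\}$. We make two choices of parameters in Lemma~\ref{lem:hard}; the first is needed only if $\sigma>0$.

First take $N=1$, $b=\sigma$, and the largest $n$ with $K(2n-1)\le T$. Then $T<K(2n+1)\le3Kn$, so
\[
bNK\sqrt n\ge\sigma\sqrt{KT/3}\ge\tfrac13\sqrt{\sigma^2\min\{A,d,T\}\,T}.
\]
Next take $n=b=1$, which makes the variance zero, and $N=\lfloor\min\{d/K,\sqrt{T/K}\}\rfloor\ge1$. Since $\sqrt{dT}\ge\min\{d,T\}$,
\[
bNK\sqrt n\ge\tfrac12\min\{d,\sqrt{KT}\}\ge\tfrac13\min\{d,\sqrt{AT},T\}.
\]
Both choices have $N^2K(2n-1)\le T$, $NK\le\min\{d,T\}$, and variance at most $\sigma^2$. Use the one with the larger bound, which is at least the average of the two.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:upper}}\label{app:upper}

\subsection{Analysis of Exponential Weights}

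Define $D_t=\eta_t(\hat f_t(z_t)-\fs(z_t))^2$ and $\bar D_t=\E_t[D_t]$.

\begin{lemma}\label{lem:potential}
With probability at least $1-\delta/2$, we have $\fs\in\cF_t$ for all $t\le T$, and $\sum_{t\le T}(D_t+\bar D_t)\le4L$.
\end{lemma}

\begin{proof}
Let $\tau$ be the last $t\le T$ with $\fs\in\cF_t$. The sets $\cF_t$ are nested, so the event $\{t\le\tau\}=\{\fs\in\cF_t\}$ is determined before round $t$. For $t\le\tau$, define
\[
y_t(f)=\eta_t\big((\fs(z_t)-r_t)^2-(f(z_t)-r_t)^2\big),\qquad
Z_t=\sum_{f\in\cF_t}\exp\Big(\sum_{s\le t}y_s(f)\Big),
\]
and let $Z_0=|\cF|$. The term $f=\fs$ shows that $Z_t\ge1$.

Work on the event $t\le\tau$. Fix $f\in\cF_t$ and put $u=f(z_t)-\fs(z_t)$, so that $y_t(f)=\eta_tu(2\epsilon_t-u)$. Since $a_t\in\cA_t$, we have $|u|\le w_t\le1$, and therefore $|y_t(f)|\le3\eta_tw_t\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
\begin{equation}\label{eq:onestep}
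\E_t\big[e^{y_t(f)}\mid a_t\big]\le1-\eta_tu^2+\eta_t^2u^2(4\sigma_t^2+u^2)\le1-\tfrac12\eta_tu^2,
\end{equation}
because $\eta_t\sigma_t^2$ and $\eta_tu^2$ are at most $1/10$.

Removing functions only decreases the sum that defines $Z_{t-1}$, and $q_t(f)\propto\exp(\sum_{s<t}y_s(f))$ on $\cF_t$. Hence $Z_t\le Z_{t-1}\E_{f\sim q_t}[e^{y_t(f)}]$. Averaging \eqref{eq:onestep} over $q_t$ and applying Jensen's inequality to the square, we get
\[
\E_t[Z_t/Z_{t-1}\mid a_t]\le1-D_t/2\le(1-D_t/4)^2\le(1-D_t/4)\,e^{-D_t/4},
\]
where the last step uses $D_t\le\eta_tw_t^2\le1$. Multiply by $e^{D_t/4}$ and average over $a_t$:
\[
\E_t\big[e^{D_t/4}Z_t/Z_{t-1}\big]\le1-\bar D_t/4\le e^{-\bar D_t/4}.
\]
So $M_t=Z_t\exp\big(\frac14\sum_{s\le t}(D_s+\bar D_s)\big)$, stopped at $\tau$, is a nonnegative supermartingale, and $\E[M_\tau]\le|\cF|$.

By Markov's inequality, $M_\tau\le2|\cF|/\delta=e^L$ with probability at least $1-\delta/2$. Since $Z_\tau\ge1$, this implies $\sum_{s\le\tau}(D_s+\bar D_s)\le4L$. In particular $\fs$ passes the test of Line~\ref{line:elim} in round $\tau$, which forces $\tau=T$.
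\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\mathcal E$ be the event of Lemma~\ref{lem:potential}, and let $\as_t$ maximize $\fs(x_t,\cdot)$. On $\mathcal E$ we have $\as_t\in\cA_t$ for all $t\le T$.

\begin{lemma}\label{lem:wide}
On $\mathcal E$, we have $\sum_{t\text{ wide}}\rho_t\le2+1300\,\delu(1/T)\,L\lceil\log_2T\rceil$.
\end{lemma}

\begin{proof}
The action $a_t$ maximizes $f(x_t,\cdot)$ for some $f\in\cF_t$, so
\[
\rho_t\le(\fs-f)(x_t,\as_t)+(f-\fs)(x_t,a_t)\le2w_t .
\]
Rounds with $w_t\le1/T$ therefore cost at most $2$ in total. Every other wide round lies in one of the sets
\[
S_h=\{t\text{ wide}:h<w_t\le2h\},\qquad h=2^j/T,\quad0\le j<\lceil\log_2T\rceil .
\]
Fix such an $h$, so that $1/T\le h<1$. For $t\in S_h$, choose $f_t,f_t'\in\cF_t$ with $|f_t(z_t)-f_t'(z_t)|=w_t>h$. Both functions have passed all earlier tests in Line~\ref{line:elim}, and $\eta_s\ge1/(20h)$ for $s\in S_h$. Hence
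\[
\sum_{s\in S_h,\,s<t}(f_t-f_t')^2(z_s)\le20h\sum_{s<t}2\eta_s\big((f_t-\hat f_s)^2+(f_t'-\hat f_s)^2\big)(z_s)\le320Lh .
\]
Lemma~\ref{lem:count} gives $|S_h|\le\lceil320L/h\rceil\,\delu(1/T)$. Each round of $S_h$ costs at most $4h$. As $L\ge\log2$, the set $S_h$ costs at most $(1280L+4)\,\delu(1/T)\le1300L\,\delu(1/T)$. Summing over $h$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X_t=\rho_t\mathbf 1\{t\text{ narrow}\}$. The type of a round is determined before $a_t$ is drawn, so $\E_t[X_t]=0$ unless $t$ is narrow. In a narrow round, $\sigma_t>0$ and $\eta_t=1/(10\sigma_t^2)$. If also $\fs\in\cF_t$, Lemma~\ref{lem:igw} with $B=\cA_t$ gives
\[
\E_t[X_t]\le\frac A{\gamma_t}+\frac{\gamma_t}4\cdot10\sigma_t^2\bar D_t
=\sqrt{AL}\,\frac{\sigma_t^2}{\sqrt{\Lambda_t}}+\frac52\sqrt{\frac{A\Lambda_t}L}\,\bar D_t .
\]
We have $\sigma_t^2/\sqrt{\Lambda_t}\le2(\sqrt{\Lambda_t}-\sqrt{\Lambda_{t-1}})$ and $\Lambda_t\le\Lambda$. On $\mathcal E$ we also have $\sum_t\bar D_t\le4L$, and therefore
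\[
\sum_{t\le T}\E_t[X_t]\le2\sqrt{A\Lambda L}+10\sqrt{A\Lambda L}=12\sqrt{A\Lambda L}.
\]
Since $X_t\in[0,1]$, we always have $\E_t[e^{X_t}]\le1+2\E_t[X_t]\le e^{2\E_t[X_t]}$. Thus $\exp\big(\sum_t(X_t-2\E_t[X_t])\big)$ has mean at most one. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\sum_{t\le T}X_t\le2\sum_{t\le T}\E_t[X_t]+\log(2/\delta).
\]
This event and $\mathcal E$ hold together with probability at least $1-\delta$. The narrow rounds then cost at most $24\sqrt{A\Lambda L}+L$, and all other rounds are wide. Adding the bound of Lemma~\ref{lem:wide} completes the proof.
\end{proof}

\end{document}
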